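# Divergence of quantized kernel LMS on large, highly coherent learned dictionaries

Claude

*Autonomous unpublished manuscript*

## Analysis for input dimensions two to ten

**Abstract.** The quantized kernel least-mean-square algorithm (QKLMS) builds its dictionary with the coherence rule and corrects one coefficient per sample. We show that it can diverge even when the inputs are i.i.d. and the dictionary is learned from these same inputs. Consider the Gaussian kernel, an input dimension $2\le q\le10$, a coherence threshold $0.97\le\mu_0<1$, and observation noise with a bounded density. The input may have any bounded density that is continuous and positive at some point, for instance a Gaussian one.

Fix any positive step size, then take the bandwidth $\xi$ small enough. With probability at least $1-\exp(-c\xi^{-q})$, the algorithm builds a dictionary for which the conditional mean square error grows exponentially along a subsequence. If the fixed step size is small enough, the coefficient norm also grows exponentially, almost surely on this event. In contrast, QKLMS is stable at low coherence for step sizes up to one and densities bounded above and below on a cube. The divergence results are asymptotic, and their constants are far from practical values.

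## I. Introduction

Kernel adaptive filters identify a nonlinear system from a stream of inputs $u_n\in\mathbb R^q$ and desired outputs $d_n$. The kernel least-mean-square algorithm (KLMS) of [2] stores one kernel function per sample. Practical filters use instead an expansion

$$f_n(\cdot)=\sum_{x\in\mathcal D_n}\alpha_n(x)\,\kappa(\cdot,x),\qquad \kappa(u,x)=\exp\Big(-\frac{|u-x|^2}{2\xi^2}\Big),$$

over a dictionary $\mathcal D_n$ whose elements, or atoms, are selected online.

Three parameter updates are in common use. The first is a stochastic gradient step on $\alpha_n$ [3]. The second projects the functional gradient onto the span of the dictionary [5]. The third, QKLMS [4], replaces the input by its nearest atom in the functional gradient, so that a single coefficient changes. Gao, Chen, Richard and Huang [1] observed that the quantization rule of [4] and the coherence rule of [3] select the same dictionary. They adopted the first update, and studied what is lost when the statistics of the dictionary do not match those of the input.

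Convergence models are available for the first update [1], [6], [7] and for the second [5]. For QKLMS, an energy conservation argument gives a sufficient condition for mean-square convergence and bounds on the steady-state error [4]. That condition involves the current weight error, and the bounds presuppose that a steady state exists. On the negative side, linear LMS filters with a distorted regressor can be destabilized by suitably chosen inputs [8]–[10]. To our knowledge, it was not known whether QKLMS is stable for an ordinary input law, such as a Gaussian one, with the matched dictionary that it learns by itself.

In this paper, we answer this question negatively for $2\le q\le10$ and $0.97\le\mu_0<1$, in the limit of a small bandwidth at fixed step size. The input law is not designed to cause instability: every density satisfying the mild assumption of Section II-A leads to divergence. Theorem 1 concerns individual trajectories and small step sizes. Theorem 2 concerns the mean square error (MSE) and arbitrary step sizes. Theorem 3 shows that some restriction on $\mu_0$ is needed. By scaling, decreasing the bandwidth is the same as increasing the input variance, one of the situations examined in [1].

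We first construct a periodic dictionary whose mean dynamics are unstable. A large learned dictionary contains an approximate copy of a large piece of it. For self-adjoint random operators, such local copies determine the spectrum [11]. The mean matrix of QKLMS is not normal, however, and for such matrices a local copy may produce only transient growth [12]. The main step is therefore to show that the rest of the dictionary cannot cancel the growth. We do this by resampling rank-one updates in time, an idea related to the spatial rank-one averaging of [13].

## II. Behavior analysis of QKLMS with a periodic dictionary

### A. QKLMS algorithm

*1) Dictionary update.* Let $\mu_0\in(0,1)$ and $r=\xi\sqrt{2\log(1/\mu_0)}$. The dictionary is initially empty. If every atom is farther than $r$ from $u_n$, then $u_n$ is inserted and we set $Q_n=u_n$. Otherwise $Q_n$ is the atom nearest to $u_n$. Distinct atoms are thus more than $r$ apart, and $|u_n-Q_n|\le r$.

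*2) Filter parameter update.* Starting from $f_0=0$, with step size $\eta>0$,

$$e_n=d_n-f_{n-1}(u_n),\qquad f_n=f_{n-1}+\eta\,e_n\,\kappa(\cdot,Q_n).\tag{1}$$

*3) Signal model.* The following is assumed throughout.

**Assumption.** The inputs are i.i.d. with a bounded density $p$, which is continuous and positive at some point $u_*$. The output is $d_n=\psi(u_n)+z_n$, with $E\{\psi(u_n)^2\}<\infty$. The noise is i.i.d., independent of the inputs, and has finite variance and a bounded density.

The system $\psi$ is otherwise arbitrary, and may be zero. We write $\mathcal F_n$ for the history up to time $n$.

### B. Notation and elementary bounds

Until Section III-F, we assume $2\le q\le10$ and $0.97\le\mu_0<1$, and we rescale space so that $r=0.979$. The bandwidth becomes a number $\sigma>3.9$ that depends only on $\mu_0$. The input density becomes $\nu g(u)$, where

$$\nu=p(u_*)(\xi/\sigma)^q,\qquad 0\le g\le \sup p/p(u_*).$$

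The letter $C$ denotes positive constants that depend only on $q$, $\mu_0$ and $p$, and also on $\eta$ when $\eta>1$.

A coefficient vector $v$ is identified with the signed measure $\sum_xv_x\delta_x$. We set

$$h_v=\sum_xv_x\kappa(\cdot,x),\qquad \|v\|^2=\sum_xv_x^2,\qquad \|v\|_*=\sum_xe^{|x|}|v_x|.$$

Recursion (1) then reads

$$\alpha_n=A_n\alpha_{n-1}+\eta d_n\delta_{Q_n},\qquad A_nv=v-\eta\,h_v(u_n)\,\delta_{Q_n}.\tag{2}$$

On an $r$-separated set we have $\sum_x\kappa(u,x)\le C$. For $v$ supported on such a set, it follows that

$$\sum_x|v_x|\kappa(u,x)\le C\|v\|,\qquad \int h_v^2\le C\|v\|^2.\tag{3}$$

Moreover, $\kappa(u',x)\le Ce^{-2|u-x|}$ whenever $|u'-u|\le1$. Hence, for any $v$,

$$e^{|u|}\sup_{|u'-u|\le1}|h_v(u')|\le C\Psi_v(u),\qquad \Psi_v(u)=\sum_xe^{|x|}|v_x|e^{-|u-x|},\tag{4}$$

where $\Psi_v\le\|v\|_*$ and $\int\Psi_v\le C\|v\|_*$.

Let $v$ be supported on $\mathcal D_{n-1}$. In either of the two norms,

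$$E\big\{(\|A_nv\|^2-\|v\|^2)_+\,\big|\,\mathcal F_{n-1}\big\}\le C\nu\eta\,\|v\|^2.\tag{5}$$

For the weighted norm, this follows from $\|A_nv\|_*\le\|v\|_*+C\eta\Psi_v(u_n)$. For the Euclidean norm, expand the square and note that $v_{Q_n}^2$ and $h_v(u_n)^2$ both have conditional mean at most $C\nu\|v\|^2$.

### C. Mean weight behavior

Let $X=\Lambda+\{a,-a\}$, where $\Lambda$ is a lattice, and let $V_x$ be the Voronoi cell of $x\in X$. With dictionary $X$ and a locally constant input density $\nu$, the mean of $A_n$ acts locally as $I-\nu\eta B$, where

$$(By)_x=\int_{V_x}h_y(u)\,du.$$

This operator is bounded in both norms. It commutes with the symmetries of $X$, so the Fourier transform over $\Lambda$ turns it into multiplication by a continuous $2\times2$ matrix $\widehat B(\theta)$. Let $\beta$ be the largest real part of an eigenvalue of $-\widehat B(\theta)$, over all $\theta$.

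**Lemma 1.** *One can choose $X$ with minimum distance at least $0.98$, squared covering radius at most $0.9583<r^2$, and $\beta>0$.*

*Proof.* Consider first $q=2$, and take

$$\Lambda=\mathbb Z(2,0)+\mathbb Z(\tfrac12,1),\qquad a=(\tfrac12-t,\ \delta),\qquad t=10^{-2},\quad\delta=10^{-5}.$$

The atoms form rows near the integer heights. Horizontal gaps within a row are $1\pm2t$, so the minimum distance is at least $0.98$.

*The cell for $\delta=0$.* The neighbors of $a$ in its own row confine its cell to $0\le u_1\le1$. Its neighbors in the row above have abscissas $t$ and $1-t$. Those in the row below have abscissas $-t$ and $1+t$. With $s=\min(u_1,1-u_1)$, the cell is therefore $-b_-\le u_2\le b_+$, where

$$b_\pm(u_1)=\tfrac12\big[1+(s\mp t)^2-(u_1-\tfrac12+t)^2\big].$$

These functions are affine on each half of $[0,1]$. Evaluation at $u_1=0,\frac12,1$ gives $0.37\le b_+\le b_-\le0.63$, and shows that the largest squared distance to $a$ is $0.397$. In particular, the other rows do not cut the cell. Since $b_--b_+=2st$,

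$$\int_{V_a}\sin(\pi u_2)\,du=-\int_0^1\!\!\int_{b_+}^{b_-}\sin(\pi u_2)\,du_2\,du_1\le-\frac t2\sin(0.37\pi)<-0.0045.$$

*The cell for $\delta=10^{-5}$.* Each atom moves by $\delta$, so the squared covering radius is below $0.398$. Centered at its atom, the cell is defined by the inequalities $u^\top w\le|w|^2/2$, where $w$ runs over the vectors leading to the other atoms. Each $w$ has length at least $0.98$ and changes by at most $2\delta$, while $|u|\le0.631$ on the cell. Each of the two centered cells is thus contained in the other one dilated by $1+7\delta$.

Both cells have area one, so their symmetric difference has area at most $29\delta$. Recentering changes the integrand by at most $\pi\delta$. Consequently,

$$J:=\int_{V_a}\sin(\pi u_2)\,du<-0.004.$$

The atom $a$ has been raised above its row, while its cell still leans downward.

*The eigenvalue.* Let $\chi$ be the character of $\Lambda$ with $\chi(2,0)=1$ and $\chi(\frac12,1)=-1$. Set $y_{\ell\pm a}=\pm\chi(\ell)$. The function $h_y$ is odd and satisfies $h_y(u+\ell)=\chi(\ell)h_y(u)$. Hence $By=\lambda y$ with $\lambda=\int_{V_a}h_y$, and $\lambda$ is an eigenvalue of $\widehat B$ at the frequency of $\chi$. Poisson summation gives

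$$h_y(u)=2\pi\sigma^2\sum_\omega e^{-\sigma^2|\omega|^2/2}\sin(\omega^\top a)\sin(\omega^\top u),$$

where $\omega=\pi(i,\,2j+1-i/2)$ and $i,j\in\mathbb Z$.

The shortest frequencies are $\pm(0,\pi)$. Two more have $|\omega|^2=5\pi^2/4$, and all others have $|\omega|^2\ge13\pi^2/4$. Since $\pi^2\sigma^2/2>75$,

$$\frac{\lambda\,e^{\pi^2\sigma^2/2}}{2\pi\sigma^2}\le2J\sin(\pi\delta)+\sum_{|\omega|>\pi}e^{-75(|\omega|^2/\pi^2-1)}<-2.4\cdot10^{-7}+2\cdot10^{-8}<0.$$

*Higher dimensions.* In each dimension $k\le8$ there is a lattice whose squared covering radius is at most $7/12$ of its squared minimum distance. This ratio equals $(k+2)/12$ for $A_k^*$, which covers $k\le5$. It equals $1/2$, $7/12$ and $1/2$ for $E_6^*$, $E_7^*$ and $E_8$ [14, Ch. 4].

Take $k=q-2$, scale this lattice to minimum distance $0.98$, and form its product with the planar set. The squared covering radius is at most $0.398+\frac7{12}(0.98)^2<0.9583$. The cells and the kernel both factorize. Extending $y$ as a constant along the new directions gives the eigenvalue $(2\pi\sigma^2)^{k/2}\lambda<0$. ∎

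### D. Transient behavior analysis

From now on, $X$ is the set of Lemma 1. The Schur form of a $2\times2$ matrix gives

$$\|e^{-tB}\|\le C(1+t)e^{\beta t},\qquad t\ge0.\tag{6}$$

For $x\in X$, let $H_{T,x}$ be the function associated with the vector $e^{-TB}\delta_x$. The growing response may travel away from its source. We therefore look for two atoms that excite each other.

**Lemma 2.** *For all large $T$, there are $a_0,a_1\in X$, of norm at most $CT$, with the following property. For $i=0,1$, some points $u,u'$ within distance $C$ of $a_{1-i}$ satisfy*

$$|H_{T,a_i}(u)-H_{T,a_i}(u')|\ge C^{-1}T^{-q-1}e^{\beta T}.\tag{7}$$

*Proof.* Take $a_0=a$ and $H=H_{T,a}$. The symbol of $Be^{-TB}$ has an eigenvalue of modulus at least $\beta e^{\beta T}$. Such an eigenvalue is bounded by the largest $\ell_1$-norm of a column. All columns have the same $\ell_1$-norm, because the symmetries of $X$ act transitively. Thus

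$$\int|H|\ge\|Be^{-TB}\delta_a\|_1\ge\beta e^{\beta T}.$$

Since $B$ is bounded for $\|\cdot\|_*$, (4) gives $|H(u)|\le Ce^{CT-|u|}$. Outside a ball of radius $CT$, both $|H|$ and its integral are therefore at most one. Inside this ball, $|H|$ must reach $C^{-1}T^{-q}e^{\beta T}$. Walking from that point to the boundary in at most $CT$ steps of length at most one, we find consecutive points $u,u'$ satisfying (7).

Let $a_1$ be a point of $\Lambda-a$ nearest to $u$. The map $x\mapsto a_0+a_1-x$ preserves $X$ and exchanges $a_0$ and $a_1$. This gives (7) for $i=1$. ∎

## III. QKLMS algorithm with a learned dictionary

### A. Periodic patches

Let $R>3$ and $0<\varepsilon\le10^{-5}$. We say that the dictionary has an $(R,\varepsilon)$-*patch* if, after a translation of the origin:

- for each $x\in X$ with $|x|\le R$, it contains an atom $\tilde x$ with $|\tilde x-x|\le\varepsilon$;
- $|g(u)-1|\le\varepsilon$ for $|u|\le R+2$.

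By Lemma 1, every point of norm at most $R-1$ is within distance $r$ of a patch atom. No other atom can ever lie in that ball. Inputs of norm at most $R-2$ are thus always assigned to patch atoms, however the dictionary grows elsewhere.

The coherence rule is a random sequential packing process, and the next argument is standard for such processes; see [15] for background.

**Lemma 3.** *Fix $R$ and $\varepsilon$, and let $n_0=\lceil\xi^{-q}\rceil$. There is $c>0$ such that, for all small $\xi$, $\mathcal D_{n_0}$ has an $(R,\varepsilon)$-patch with probability at least $1-\exp(-c\xi^{-q})$.*

*Proof.* By continuity, $|p/p(u_*)-1|\le\varepsilon$ on a fixed ball around $u_*$. After rescaling, this ball contains a number of order $\xi^{-q}$ of disjoint balls of radius $R+2$.

Let $n'$ be an independent Poisson variable with mean $\xi^{-q}/2$. The first $n'$ inputs form a Poisson process. Its intensity on these balls is bounded above and below, independently of $\xi$.

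Center a copy of $X$ in each ball. Consider the event that exactly one input falls within $\varepsilon$ of each site of norm at most $R$, and that no other input falls in the ball. These events are independent, and their probabilities are bounded below. When one occurs, the inputs concerned are farther than $r$ from each other and from the rest of the first $n'$ inputs. They are therefore all inserted. Finally, $\Pr\{n'>n_0\}$ is exponentially small in $\xi^{-q}$. ∎

Until Section III-F, we condition on $\mathcal F_{n_0}$, assume that a patch is present, and place the origin at its center.

### B. Restarting the impulse response

Fix a large $T$, take $a_0,a_1$ from Lemma 2, and let $R$ exceed their norms by at least $3$. Extend the notation by parity, so that $a_k=a_{k\bmod2}$. Let $S_k$ be the ball of radius $1/4$ around $\tilde a_k$. An input in $S_k$ is always assigned to $\tilde a_k$ and never changes the dictionary. The probability of $S_k$ lies between $\nu/C$ and $C\nu$.

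Set $N=\lfloor T/(\nu\eta)\rfloor$, and define

$$\tau_0=\min\{n>n_0:u_n\in S_0\},\qquad \tau_k=\min\{n>\tau_{k-1}+N:u_n\in S_k\},\qquad U_k=u_{\tau_k}.$$

Block $k$ consists of the times strictly between $\tau_{k-1}$ and $\tau_k$. It has $N$ steps followed by a geometric wait.

Let $\mathcal G$ be generated by $\mathcal F_{n_0}$, the times $\tau_k$, and all inputs other than the $U_k$. Given $\mathcal G$, the $U_k$ are independent, and $U_k$ has the input law conditioned on $S_k$. All dictionaries are $\mathcal G$-measurable. So are the block responses

$$v^{(k)}=A_{\tau_k-1}\cdots A_{\tau_{k-1}+1}\,\delta_{\tilde a_{k-1}},\qquad h_k=h_{v^{(k)}}.$$

Fix $K\ge1$. For $0\le k<K$, let $Y_k$ be the value at $U_K$ of the function associated with $A_{\tau_K-1}\cdots A_{\tau_k+1}\delta_{\tilde a_k}$. Expanding the single factor $A_{\tau_k}$ by means of (2) yields

$$Y_{K-1}=h_K(U_K),\qquad Y_{k-1}=Y_k'-\eta\,h_k(U_k)\,Y_k\quad(1\le k<K),\tag{8}$$

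where $Y_k'$ and $Y_k$ depend only on $\mathcal G$ and $U_{k+1},\dots,U_K$. Equation (2) also gives

$$e_{\tau_K}=e'-\eta\,z_{\tau_0}Y_0,\tag{9}$$

where $e'$ depends only on the inputs and the other noise samples.

The term $Y_k'$ contains all the uncontrolled interaction with the rest of the dictionary. We never need to estimate it. It is constant with respect to $U_k$, and the next lemma shows that $h_k(U_k)$ is rarely close to any constant.

**Lemma 4.** *Let $U$ have a density bounded by $C$ on a ball of radius $1/4$. Suppose that $\sum_x|v_x|\kappa(u,x)\le A$ for all $u$. Suppose also that $h_v$ takes values differing by at least $\Delta>0$ at two points within distance $\ell\ge1$ of the center of the ball. Then, for all real $b$ and $s\ge0$,*

$$\Pr\big\{\log|h_v(U)-b|<\log\Delta-W(1+s)\big\}\le e^{-s},\qquad W=C\ell\Big(\ell^2+\log\frac{2A}\Delta\Big).$$

*Proof.* We use Cartan's estimate [16, Ch. I, Thm. 11]. Let $\varphi$ be holomorphic on $|\zeta|\le2e\varrho$, with $\varphi(0)=1$ and $|\varphi|\le M$, and let $0<\gamma\le1$. Then

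$$\log|\varphi(\zeta)|\ge-\big(2+\log\tfrac{3e}{2\gamma}\big)\log M$$

on $|\zeta|\le\varrho$, outside discs whose radii sum to at most $4\gamma\varrho$.

Note that $\Delta\le2A$. If $|b|\ge2A$, then $|h_v-b|\ge\Delta/2$ everywhere and the claim holds. Otherwise, $F=h_v-b$ extends to an entire function with

$$|F(u+iu')|\le3Ae^{|u'|^2/2\sigma^2}.$$

One of the two given points, say $x_0$, satisfies $|F(x_0)|\ge\Delta/2$.

For each real unit vector $\theta$, apply Cartan's estimate to $F(x_0+\zeta\theta)/F(x_0)$ with $\varrho=2\ell$. Here $\log M\le\log(6A/\Delta)+C\ell^2$. The excluded real values of $\zeta$ have measure at most $16\gamma\ell$. Integration in polar coordinates around $x_0$ bounds the exceptional probability by $C\gamma\ell^q$. It remains to take $\gamma=e^{-s}/(C\ell^q)$. ∎

### C. Behavior over one block

We condition on $\mathcal F_{\tau_{k-1}}$ and count time from the start of block $k$. Let $v_n$ be the response after $n$ steps, with $v_0=\delta_{\tilde a_{k-1}}$. Let $y_n\in\ell_2(X)$ list its coefficients on the patch atoms, padded with zeros.

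For fixed $\eta$ and $T$, the symbol $o(1)$ denotes a quantity that can be made arbitrarily small by taking $R$ large, then $\varepsilon$ small, then $\nu$ small. It is uniform in $k$, in the past, and in the rest of the dictionary.

*1) Comparison with the periodic model.* By (5), $E\|v_n\|_*^2\le Ce^{CT}$ for $n\le N$. The coefficients outside the patch have $\ell_1$-norm at most $e^{1-R}\|v_n\|_*$. We claim that

$$y_{n+1}=(I-\nu\eta B)y_n+\zeta_{n+1}+\rho_n,\tag{10}$$

where $\zeta_{n+1}$ is a martingale difference and

$$\|\rho_n\|\le\nu\eta\,o(1)\|v_n\|_*,\qquad E\|\zeta_{n+1}\|^2\le C\nu\eta^2\big(E\|y_n\|^2+o(1)\big).$$

The second bound follows from (2) and (3). For the first, observe that $\rho_n/(\nu\eta)$ is the difference of two vectors. One lists the integrals of $h_{y_n}$ over the cells $V_x$. The other lists the integrals of $gh_{v_n}$ over the sets of inputs assigned to the atoms $\tilde x$.

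By (4), the region $|u|>R-2$ contributes $o(1)\|v_n\|_*$ to the $\ell_1$-norm of this difference. In the remaining ball, $|g-1|\le\varepsilon$ and

$$\int|h_{v_n}-h_{y_n}|\le C(\varepsilon+e^{-R})\|v_n\|_*.$$

The two partitions differ there only at points whose two smallest distances to $X$ differ by at most $2\varepsilon$. The volume of this set tends to zero with $\varepsilon$. This proves the claim.

With $t_n=n\nu\eta$, we also have $\|(I-\nu\eta B)^n-e^{-t_nB}\|=o(1)$ for $n\le N$. By (6), these powers have norm at most $CTe^{\beta t_n}$.

*2) Good responses.* Let $\bar v$ put the coefficient $(e^{-TB}\delta_{a_{k-1}})_x$ on each patch atom $\tilde x$. Then $\sup|h_{\bar v}-H_{T,a_{k-1}}|=o(1)$. Call a vector $v$ supported on the dictionary *good* if

$$\|v-\bar v\|\le T^{-q-2}e^{\beta T}.$$

Let $T$ be large and $v$ be good. By (3), (6) and (7), Lemma 4 applies to $v$ and $U_k$ with $\ell=C$, $A=CTe^{\beta T}$ and $\Delta=C^{-1}T^{-q-1}e^{\beta T}$. These values satisfy

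$$\log\Delta\ge\beta T-C\log T,\qquad W\le C\log T.\tag{11}$$

*3) Average logarithmic gain.* For small step sizes, most blocks are good, and the others cost little.

**Lemma 5.** *There is $\eta_0\in(0,\frac12]$ with the following property. Let $0<\eta\le\eta_0$ and $T=\frac2\beta(4+\log\frac1\eta)$. For suitable $R,\varepsilon$ and all small $\nu$, there are random variables $L_k$ and $W_k>0$, measurable for both $\mathcal G$ and $\mathcal F_{\tau_k}$, such that*

$$\Pr\big\{\log|h_k(U_k)-b|<L_k-W_k(1+s)\,\big|\,\mathcal G\big\}\le e^{-s}\tag{12}$$

*for all real $b$ and $s\ge0$, and*

$$E\{L_k-2W_k\mid\mathcal F_{\tau_{k-1}}\}\ge\frac{\beta T}2,\qquad E\{L_k^4+W_k^4\mid\mathcal F_{\tau_{k-1}}\}\le CT^{12}.\tag{13}$$

*Proof.* As $\eta\to0$, we have $T\to\infty$ and $\eta T^j\to0$ for every fixed $j$.

*The first $N$ steps.* Let $G=\max_{n\le N}e^{-2\beta t_n}E\|y_n\|^2$. Solving (10) and using the orthogonality of martingale differences gives

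$$E\|y_n-e^{-t_nB}y_0\|^2\le C\eta T^3Ge^{2\beta t_n}+o(1).$$

Hence $G\le CT^2+C\eta T^3G+o(1)$, so that $G\le CT^2$ for small $\eta$. It follows that

$$E\|v_N\|^2\le CT^2e^{2\beta T},\qquad E\|v_N-\bar v\|^2\le C\eta T^5e^{2\beta T}.\tag{14}$$

*The wait.* Let $m$ be its length. Each new input ends the wait with probability at least $\nu/C$. By (5), for small $\eta$, the quantity $E\{\|v_{N+j}\|^2;\,m\ge j\}$ therefore contracts by a factor $1-\nu/C$ at each step. In either norm,

$$E\|v^{(k)}\|^2\le C\nu\sum_{j\ge0}E\{\|v_{N+j}\|^2;\,m\ge j\}\le C\,E\|v_N\|^2.\tag{15}$$

The expansion used for (5) shows that the positive increment of $\|v_{N+j}-v_N\|^2$ in one step has conditional mean at most $C\nu\eta(\|v_{N+j}\|^2+\|v_N\|^2)$. Summing over the wait gives $E\|v^{(k)}-v_N\|^2\le C\eta E\|v_N\|^2$. With (14) and Chebyshev's inequality,

$$\Pr\{v^{(k)}\text{ is not good}\}\le C\eta T^{2q+9}.\tag{16}$$

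*A bound for every outcome.* We use the invertibility of the updates. Start from $w_0=v_0$, and define along the block

$$w_n=w_{n-1}+\frac{\eta\,h_{w_{n-1}}(Q_n)}{1-\eta\kappa(u_n,Q_n)}\,\delta_{u_n}.$$

Since $h_{v_n}(u_n)=(1-\eta\kappa(u_n,Q_n))\,h_{v_{n-1}}(u_n)$, the pairing $\int h_{v_n}\,dw_n$ is constant. It equals one.

By (4), $\|w_n\|_*\le\|w_{n-1}\|_*+C\eta\Psi_{w_{n-1}}(u_n)$. The weighted versions of (5) and (15) thus hold for $w_n$ as well. Let $w$ be its value at the end of the block, and put

$$Z=\log\big(e+\|v^{(k)}\|_*+\|w\|_*\big).$$

Then $E\{e^{2Z}\}\le Ce^{CT}$, and so $E\{Z^{12}\}\le CT^{12}$.

Because $\int h_k\,dw=1$, some point $u$ satisfies $|h_k(u)|\ge e^{-Z}$. On the other hand, (4) gives $|h_k(u)|\le Ce^{Z-|u|}$ everywhere. Hence this point has norm at most $2Z+C$, and $|h_k|\le e^{-Z}/2$ at another point of norm at most $2Z+C$. Lemma 4 therefore applies with $A=e^Z$, $\Delta=e^{-Z}/2$ and $\ell=C(Z+T)$. These values satisfy

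$$|\log\Delta|+W\le C(Z+T)^3.\tag{17}$$

Let $(L_k,W_k)$ be the pair $(\log\Delta,W)$ of (11) when $v^{(k)}$ is good, and that of (17) otherwise. This gives (12) and the fourth-moment bound. By (16) and the Cauchy–Schwarz inequality,

$$E\{L_k-2W_k\}\ge\beta T-C\log T-CT^3\big(\eta T^{2q+9}\big)^{1/2}.$$

The right-hand side is at least $\beta T/2$ for small $\eta$. ∎

### D. Divergence of the trajectories

**Theorem 1.** *Let $2\le q\le10$ and $0.97\le\mu_0<1$, and let the Assumption hold. There is $\eta_0>0$, depending only on $q$, $\mu_0$ and $p$, with the following property. For each $\eta\in(0,\eta_0]$, there are $c,\xi_0>0$ such that, for every $\xi\le\xi_0$, QKLMS satisfies*

$$\liminf_{n\to\infty}\frac1n\log\|\alpha_n\|>0\qquad\text{and}\qquad\limsup_{n\to\infty}\frac1n\log|e_n|>0$$

*with probability at least $1-\exp(-c\xi^{-q})$.*

*Proof.* Choose the parameters as in Lemma 5. By Lemma 3, it suffices to prove the conclusion almost surely when a patch is present. In this proof, $O(\cdot)$ refers to $K\to\infty$ with all parameters fixed.

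Fix $K$, and let $\mathcal G_k$ be generated by $\mathcal G$ and $U_{k+1},\dots,U_K$. By (8), (12) and backward induction, all $Y_k$ are nonzero almost surely. We can thus write

$$\log|Y_0|=(K-1)\log\eta+\sum_{k=1}^K\log|h_k(U_k)-b_k|,$$

where $b_K=0$, and $b_k=Y_k'/(\eta Y_k)$ is $\mathcal G_k$-measurable for $k<K$. Define

$$\Theta_k=\Big(\frac{L_k-\log|h_k(U_k)-b_k|}{W_k}-1\Big)_+.$$

By (12), $\Pr\{\Theta_k>s\mid\mathcal G_k\}\le e^{-s}$. Its conditional mean is therefore at most $1$, and its conditional fourth moment is at most $24$. Hence

$$\log|Y_0|\ge K\log\eta+\sum_{k=1}^K(L_k-2W_k)-\sum_{k=1}^KW_k\big(\Theta_k-E\{\Theta_k\mid\mathcal G_k\}\big).$$

The last sum is a martingale when the indices are read from $K$ down to $1$. By (13), the first sum is at least $K\beta T/2$ plus a martingale in the forward direction. Both martingales have increments with bounded fourth moments. By Burkholder's inequality, their fourth moments are $O(K^2)$. Since $\beta T/2+\log\eta=4$, Markov's inequality gives

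$$\Pr\{|Y_0|<e^{3K}\}=O(K^{-2}).$$

Given all the inputs and the other noise samples, $z_{\tau_0}$ has a bounded density. Equation (9) then yields

$$\Pr\{|e_{\tau_K}|<e^K\}=O(K^{-2})+O(e^{-2K}).$$

By the Borel–Cantelli lemma, $|e_{\tau_K}|\ge e^K$ for all large $K$.

The waits are geometric, so almost surely $\tau_K=O(K)$ and $\tau_K-\tau_{K-1}=O(\log K)$. This proves the statement on $e_n$.

Finally, $|d_n|\le n$ for all large $n$, and (2)–(3) give

$$|e_n|\le|d_n|+C\|\alpha_{n-1}\|,\qquad\|\alpha_n\|\le\|\alpha_{n-1}\|+\eta|e_n|.$$

Thus $\log(1+\|\alpha_n\|)$ is at least $K-O(1)$ at $n=\tau_K-1$. Its total increase over block $K$ is $O(\log^2K)$. It is therefore at least $K-O(\log^2K)$ for all $\tau_{K-1}\le n<\tau_K$, which proves the statement on $\alpha_n$. ∎

### E. Mean square error behavior

For moments of the error, convexity replaces concentration and the restriction on the step size disappears.

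**Theorem 2.** *Let $2\le q\le10$ and $0.97\le\mu_0<1$, and let the Assumption hold. For every $\eta>0$, there are $c,\xi_0>0$ such that, for every $\xi\le\xi_0$ and with $n_0=\lceil\xi^{-q}\rceil$,*

$$\limsup_{n\to\infty}\frac1n\log E\{|e_n|\mid\mathcal F_{n_0}\}>0$$

*with probability at least $1-\exp(-c\xi^{-q})$. The same holds for $E\{e_n^2\mid\mathcal F_{n_0}\}$.*

*Proof.* Fix $\eta$, and let the constants depend on it. We keep the construction of Section III-B, with $T$ to be chosen. Define

$$\operatorname{osc}_k(h)=\inf_{b\in\mathbb R}E|h(U_k)-b|,$$

where only $U_k$ is averaged. This is a seminorm, and it is bounded by $\sup|h|$. Integrating successively over $z_{\tau_0},U_1,\dots,U_K$ in (8)–(9), we obtain

$$E\{|e_{\tau_K}|\mid\mathcal G\}\ge c_z\prod_{k=1}^K\eta\operatorname{osc}_k(h_k),\qquad c_z=\inf_bE|z_1-b|>0.\tag{18}$$

Call a wait *short* if its length is at most $T^{-q-4}/\nu$. Its conditional probability of being short is at least $C^{-1}T^{-q-4}$.

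Condition on $\mathcal F_{\tau_{k-1}}$ and on a given short length. The first $N$ inputs of the block keep their law, so (10) gives $\|Ey_N-e^{-TB}y_0\|=o(1)$. During the wait, the inputs are i.i.d. and conditioned to avoid $S_k$. Equation (10) remains valid, provided that $S_k$ is removed from the integrals defining $B$. The resulting operator still has norm at most $C$. By (6), the wait thus changes $Ey_n$ by at most

$$CT^{-q-4}\cdot Te^{\beta T}+o(1).$$

For large $T$, the conditional mean of the patch part of $v^{(k)}$ is consequently a good vector. By (11) and Lemma 4 with $s=1$, its associated function has $\operatorname{osc}_k\ge T^{-C}e^{\beta T}$. The remaining part of $h_k$ has expected supremum $o(1)$. Jensen's inequality now gives

$$E\{\eta\operatorname{osc}_k(h_k);\ \text{short wait}\mid\mathcal F_{\tau_{k-1}}\}\ge T^{-C}e^{\beta T}.$$

Fix $T$ so that the right-hand side is at least $2$. Then choose $R$, $\varepsilon$ and an upper bound on $\nu$.

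Restrict (18) to the $\mathcal G$-measurable event that $\tau_0=n_0+1$ and that the first $K$ waits are short. On this event, $\tau_K\le C'K$ for some $C'$ independent of $K$. Successive conditioning gives

$$\sum_{n\le C'K}E\{|e_n|\mid\mathcal F_{n_0}\}\ge\frac{c_z\nu}C\,2^K.$$

This proves the first claim whenever a patch is present, and Lemma 3 gives its probability. The second claim follows from Jensen's inequality. ∎

### F. Stability at low coherence

We return to the original units and allow any dimension.

**Theorem 3.** *Let the Assumption hold, with $p$ supported on $[0,1]^q$ and $0<p_-\le p\le p_+$ on this cube. There is $\mu_1>0$, depending only on $q$ and $p_+/p_-$, such that the following holds for $\mu_0\le\mu_1$, $r\le1$ and $0<\eta\le1$. The dictionary stops changing at an almost surely finite stopping time $\tau$, and $\sup_{n\ge1}E\{e_{\tau+n}^2\mid\mathcal F_\tau\}<\infty$ almost surely.*

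*Proof.* Let $\tau$ be the first time at which the closed balls of radius $r$ around the atoms cover the cube. Until then, the uncovered set has positive probability. The number of atoms is bounded, so $\tau$ is finite almost surely.

Let $\rho=r/\xi\ge2$. In this proof, $C$ depends only on $q$. After time $\tau$, write $h_v(u)=\kappa_0v_Q+\phi$, where $Q$ is the atom nearest to $u$ and $\kappa_0=\kappa(u,Q)$. Since $\eta\le1$,

$$\|A_nv\|^2-\|v\|^2\le\eta\big(h_v^2-2v_Qh_v\big)\le\eta\big(-\kappa_0v_Q^2+2|v_Q\phi|+\phi^2\big).$$

Within the cube, each cell contains the ball of radius $\xi$ around its atom and lies in the ball of radius $r$. Therefore

$$E\{\kappa_0v_Q^2\}\ge C^{-1}p_-\xi^q\|v\|^2,\qquad E\{v_Q^2\}\le Cp_+\rho^q\xi^q\|v\|^2.$$

Every atom other than $Q$ is at distance at least $r/2$ from $u$, so $\sum_{x\ne Q}\kappa(u,x)\le Ce^{-\rho^2/16}$. The Cauchy–Schwarz inequality then gives

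$$E\{\phi^2\}\le Ce^{-\rho^2/16}p_+\xi^q\|v\|^2.$$

For $\rho$ large enough, that is, for $\mu_0$ small enough, we obtain

$$E\|A_nv\|^2\le(1-C^{-1}\eta p_-\xi^q)\|v\|^2.$$

Minkowski's inequality applied to (2) bounds the conditional second moments of $\alpha_{\tau+n}$, and hence those of $e_{\tau+n}$. ∎

### G. Discussion

The divergence is caused by the parameter update. The gradient update of [1], [3] builds the same dictionary. On an $r$-separated dictionary, $\sum_x\kappa(u,x)^2$ is bounded by a constant $S$ that depends only on $q$ and $\mu_0$. For $\eta\le1/S$, the classical energy inequality for LMS (see [17]) gives

$$\|\alpha_n\|^2\le\|\alpha_{n-1}\|^2+\eta\big(d_n^2-f_{n-1}(u_n)^2\big).$$

This excludes exponential growth at every bandwidth. Soft thresholding and the removal of atoms, as used in [1], preserve the inequality. Theorem 2 shows that, in its range of $q$ and $\mu_0$, QKLMS has no such bandwidth-independent safe step size, even for white Gaussian inputs.

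The results have three limitations.

- They are qualitative. The eigenvalue of Lemma 1 contains the factor $e^{-\pi^2\sigma^2/2}<e^{-75}$, and patches are very rare. The values of $\eta_0$, $\xi_0$ and $c$ given by the proofs are extremely small. We do not claim that the divergence is visible in a simulation of ordinary size.
- The step size and the threshold are fixed before $\xi$ tends to zero. We make no claim about $\eta\to0$ or $\mu_0\to1$ at a fixed bandwidth, nor about thresholds between $\mu_1$ and $0.97$.
- The cases $q=1$ and $q>10$ remain open at high coherence. The restrictions on $q$ and $\mu_0$ enter the divergence proofs only through Lemma 1.

## IV. Conclusion

We analyzed QKLMS together with its own dictionary update, for i.i.d. inputs and noise with a bounded density. In dimensions two to ten, with a coherence threshold of at least $0.97$, no fixed step size keeps the MSE bounded at all small bandwidths. For a small fixed step size, the trajectories themselves diverge with probability tending to one as the bandwidth decreases. Both statements hold for every bounded input density that is continuous and positive at some point. Matching the dictionary to the input statistics is therefore not enough to make the nearest-atom update stable.
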